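# Lower Bounds for Race Checking of GPU Kernels with Subset Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivalence checker Volta decides whether a straight-line GPU program has a data race before it compares outputs. Its race check is presented as both exact and linear time, for barriers over arbitrary sets of threads. We give a three-thread program on which the published rules report a false race, and we study what an exact check must cost as the number of threads grows. For programs of size $N$ with $T$ threads, we show unconditionally that proving race freedom by composing happens-before facts can take $N^{7/6-\varepsilon}$ steps, and $NT^{1/5-\varepsilon}$ steps, for every $\varepsilon>0$. This holds even if every barrier has two threads and every address is written once and read once. An arbitrary algorithm running within either bound would solve Orthogonal Vectors in time $n^{2-\gamma}\mathrm{poly}(d)$. It would also solve satisfiability of size-$s$ branching programs on $\nu$ variables in time $2^{(1-\gamma)\nu}\mathrm{poly}(s)$, for some $\gamma>0$. Conversely, every race-free program has a happens-before proof of length $\tilde O(N^{21/16})$, which improves the previous nondeterministic exponent of $3/2$. Raising the exponent $7/6$ for proof length would improve the known lower bound for reachability preservers.

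## 1 Introduction

Given a GPU program whose control flow and addresses are known statically, we want to decide whether some schedule produces a data race. Driscoll et al. [1] call such programs *structured-CTAs*. Their equivalence checker, Volta, executes one schedule symbolically and relies on race freedom to cover all the others. The first contribution they list is a linear time race and deadlock check, and their Theorem 2 states that every race it reports is real.

That theorem fails for the rules as printed, because the rules miss orderings that pass through a third thread (Section 2). Vector clocks repair the problem in time $O(NT)$, where $N$ is the size of the program and $T$ is the number of threads. We ask whether some repair avoids a polynomial dependence on $T$.

Existing lower bounds do not settle this. Kulkarni, Mathur and Pavlogiannis [2] show that finding a race *that involves a read* takes quadratic time if Orthogonal Vectors (OV) does. Volta stops at the first race, so it needs to know only whether *any* race exists. For that problem, [2] gives no superlinear bound from OV. It gives a barrier to such reductions at exponent $3/2$, based on nondeterministic algorithms.

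The difficulty is that a program is race-free as soon as $O(N)$ particular pairs of accesses are ordered. If each pair is joined by a short chain of barriers, those chains form a certificate of near-linear size. A reduction from OV has to force long chains that share their barriers heavily, yet share very little of the reasoning about them.

We construct such programs. Let $R$ be the largest number of statements in a thread, and put
$$\Phi_\varepsilon \;=\; N^{7/6-\varepsilon}+N\,T^{1/5-\varepsilon}+N\,R^{1-\varepsilon}.$$
Our contributions are the following.

- **An unconditional bound on proofs.** For every $\varepsilon>0$, there are arbitrarily large race-free programs for which every proof of race freedom by transitivity of happens-before has length at least $\Phi_\varepsilon$ (Theorem 1).
- **A conditional bound on all algorithms.** An exact race checker with running time $O(\Phi_\varepsilon)$ would give a truly subquadratic algorithm for OV, with polynomial dependence on the dimension. It would also give an exponential speedup for branching-program satisfiability (Theorem 2). This applies to the lock-based problem of [2] as well.
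- **A limit on improving the first bound.** Up to logarithmic factors, proofs need be no longer than the extremal size of a reachability preserver with $2N$ vertices and $2N$ pairs (Theorem 3). That size is known to be $\Omega(N^{7/6})$ and $O(N^{21/16})$.

These results are asymptotic and concern the formal language of [1], in which a barrier may name any set of threads. Current hardware bounds $T$, and for fixed $T$ vector clocks take linear time. Our bounds limit how the constant in that linear time can scale.

Section 2 presents the false race and the idea of the construction. Section 3 gives background. Section 4 builds the hard programs, and Section 5 proves the three theorems. Section 6 discusses related work and Section 7 concludes.

## 2 Motivating Example

Consider the following program.

| thread 1 | thread 2 | thread 3 |
|---|---|---|
| `*g := r` | `sync {1,2}` | `sync {2,3}` |
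| `sync {1,2}` | `sync {2,3}` | `r := *g` |
| `return` | `return` | `return` |

It has a single schedule: the write, the two barriers, and the read. So it has no race.

For each address, the rules in Section 4.2 of [1] record the last writer and the threads that have not yet synchronized with it. After the write, the record for $g$ is $(1,\{1,2,3\})$. The first barrier changes it to $(1,\{3\})$. The second barrier does not contain the writer, so *syncMemWr* leaves the record alone. Rule RdMemBad then rejects the read. This contradicts the true positives property of [1]. It does not affect their guarantee that accepted programs are race-free.

An exact checker must therefore follow chains of barriers. To see how chains can become expensive, take a graph with $m+1$ layers, each a grid of about $m^2\times m^3$ points. Join each point $p$ to the points $p+(a,a^2)$ of the next layer, for $1\le a\le m$. By convexity, the only path from $p$ in the first layer to $p+m(a,a^2)$ in the last is the straight line. There are about $m^6$ vertices and $m^6$ lines, and about $m^7$ incidences between them.

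Suppose each line has a write at its start and a read at its end. A program of size about $m^6$ would then pose $m^7$ separate questions, which explains the exponent $7/6$. Two obstacles remain.

1. The graph has $m^7$ edges. Section 4.2 replaces the $m$ edges at a vertex by a network of $m^{\delta}$ edges, for any fixed $\delta>0$, at the cost of constant factors in the size of the grid.
2. Barriers order threads in both directions, and we want long threads that are reused in every layer. Section 4.3 handles this by balancing all in-degrees and out-degrees.

## 3 Background

### 3.1 Structured-CTAs

A structured-CTA consists of $T$ threads. Each is a straight-line list of statements ending in `return`. The other statements are register operations, reads `r := *g`, writes `*g := r`, and barriers `sync I`. Addresses $g$ and thread sets $I$ are constants.

A *step* either executes one non-barrier statement or *releases* a set $I$. A release is enabled when every thread of $I$ is at `sync I` or at `return`, and it advances the former. We ignore releases that advance no thread. A *run* is a sequence of steps from the initial state.

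Two accesses *conflict* if they have the same address and at least one is a write. They *race* if some run performs them consecutively and another performs them consecutively in the opposite order.

The size $N$ is the number of statements plus the total size of the distinct sets $I$. We call a program *plain* if it cannot deadlock, every barrier has two threads, and every address is written once and read once.

On plain programs, the inexact rules of [1] can be evaluated in time $O(N\log N)$ for any $T$. It suffices to store the time of the latest barrier for each pair of threads that has met. Our lower bounds concern plain programs, so they measure the price of exactness.

### 3.2 Which Hardness Assumptions?

In OV, we are given two lists of $n$ vectors in $\{0,1\}^d$. The question is whether some vector of the first list has no common 1 with some vector of the second.

A *nondeterministic branching program* of size $s$ is an acyclic graph on $s$ nodes, with a start node and an accepting sink. Each non-sink node reads one of $\nu$ Boolean variables, and its outgoing edges are labelled 0 or 1. An input is accepted if some path consistent with it leads from the start to the accepting sink. *Universality* asks whether every input is accepted. By complementation, it includes unsatisfiability of deterministic branching programs and of formulas. Abboud et al. [3] proposed branching-program satisfiability as a safer basis for hardness than CNF satisfiability.

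The choice matters. The 3SUM and APSP hypotheses were recently refuted [4], and the Strong Exponential Time Hypothesis is reported to be false as well [5]. We use none of these. Theorems 1 and 3 need no hypothesis. Theorem 2 is an implication with two algorithmic conclusions, and it gives a lower bound if either conclusion is false. We know of no algorithm that achieves either one.

Running times are for a word RAM, and $\tilde O$ hides polylogarithmic factors.

## 4 Construction

### 4.1 Formal Setting

Fix a maximal run $\sigma$ and call its steps *events*. A step *involves* thread $i$ if it executes a statement of $i$ or releases a set containing $i$. The *happens-before graph* $G$ has an edge $e\to f$ whenever, for some thread $i$ involved in $f$, the event $e$ is the last one before $f$ that advances $i$.

The following standard fact connects this graph to the semantics.

**Lemma 1.** *The runs of the program are exactly the initial segments of topological orders of $G$. Two conflicting accesses race if and only if neither reaches the other in $G$.*

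*Proof.* Let $S$ be a set of events closed under predecessors. The events that advance a given thread form a chain in $G$, so $S$ determines a position for each thread. If $f$ is minimal outside $S$, every thread involved in $f$ stands where it stood when $\sigma$ performed $f$. Hence $f$ is enabled. It follows that every topological order is a run, and that it ends at the same positions as $\sigma$.

Conversely, take a step enabled after $S$. While it is enabled, no other step can advance a thread that it involves, so it stays enabled until it is taken. Continue from $S$ along any topological order. Nothing is enabled at the end, so the step is taken as some event $f$. No thread involved in $f$ advanced in the meantime, so all predecessors of $f$ lie in $S$. This proves the first claim.

Ordered events cannot be swapped. Unordered events can be run in either order immediately after all their ancestors. ∎

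A thread advanced by a release of $I$ was advanced by all earlier releases of $I$, so these releases form a chain. For a thread that has returned, we may therefore keep only its edge into the first subsequent release of each set. This preserves reachability and leaves at most $N$ edges. We use this version of $G$ from now on. It can be computed in time $\tilde O(N)$ by keeping, for each set, a count of its waiting or returned members.

A pair of accesses to one address is *critical* if it consists of an access and the last write before it in $\sigma$, or of a read and the first write after it. We orient these pairs as in $\sigma$. There are at most $2N$ of them. By transitivity and Lemma 1, the program is race-free exactly when every critical pair is joined by a path (compare Lemma 11 of [2]).

An *ordering proof* is a list of pairs of events that contains every critical pair. Each entry is either an edge of $G$, or a pair $(e,f)$ obtained from two earlier entries $(e,e')$ and $(e',f)$. Entries may be reused freely.

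### 4.2 Many Extreme Directions from a Small Graph

Fix integers $k\ge1$ and $w\ge2$, and let
$$m=2^{k^2+5k}\,w^k .$$
In all applications $k$ is constant and $w$ grows. Constants in asymptotic notation may depend on $k$.

The next lemma imitates the vectors $(a,a^2)$ of Section 2 with only $O(m^{2/k})$ edges. A *path sum* is the sum of the labels on a source-to-sink path.

**Lemma 2.** *There is an explicit acyclic multigraph $H$ with at most $4^kw^2$ edges, labelled by vectors in $\mathbb Z^2$, with the following properties.*

1. *It has one source and one sink. Every edge lies on a source-to-sink path, and all such paths have $2^k-1$ edges.*
2. *Every path sum $(x,y)$ satisfies $|x|\le m/4$ and $|y|\le m^2$.*
3. *There is an explicit set $V$ of $w^k$ path sums with distinct first coordinates. Each $v\in V$ is, for some $\lambda$, the unique minimizer of $y-\lambda x$ among all path sums.*

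*Proof.* Let $K=2^kw$ and $u_i=(16K)^{k-i}$ for $0\le i\le k$, so that $m=2^ku_0$. A *word of order $i$* is a string of $2^i-1$ letters from $\{0,\dots,w-1\}$. Write $\|z\|$ for the sum of the letters of $z$. For $i\ge1$, a word splits as $z=z_1\,r\,z_2$, where $r$ is its middle letter and $z_1,z_2$ have order $i-1$.

For an integer $b$, we define two affine functions of $\lambda$. On the empty word, $f_0(b,z)=0$ and $\tau_0(b,z)=-\lambda b$. For $i\ge1$, with $b'=b+\|z_1\|$,
$$
\begin{aligned}
\tau_i(b,z)&=\tau_{i-1}(b,z_1)+u_i\,b'r,\\
f_i(b,z)&=f_{i-1}(b,z_1)+f_{i-1}(b'+r,z_2)+u_i^2r^2+2u_i\bigl(\tau_{i-1}(b'+r,z_2)-\tau_{i-1}(b,z_1)\bigr).
\end{aligned}
$$
The intention is that both halves spell the first $i-1$ digits of $\lambda$. The difference of the two $\tau$ terms then multiplies $r$ by the remaining error, which makes the next digit the best choice of $r$.

*The graph.* Unfold $f_k(0,z)$. In every recursive call, the first argument is the sum of the letters to the left of the subword. So each term has one of three forms:

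- $u_i^2r^2$, for a letter $r$;
- $\pm2u_iu_j\,br$, for a letter $r$ and the sum $b$ of the letters before it;
- $\pm2u_i\lambda b$, for the sum $b$ of a prefix.

The coefficients and positions do not depend on $z$. Assign each term to its letter, or in the third case to a letter adjacent to the end of the prefix.

Let $H$ have vertices $(j,b)$ for $0\le j<2^k$ and $0\le b\le j(w-1)$. For each letter $r$, add the edge $(j-1,b)\to(j,b+r)$. This edge determines all terms assigned to position $j$. Write their total as $y-\lambda x$ and label the edge $(x,y)$. Finally, merge the last layer into one sink.

Paths now correspond to words $z$ of order $k$, and the path sum of $z$ satisfies $y-\lambda x=f_k(0,z)$. There are at most $2^kKw=4^kw^2$ edges, and property 1 holds.

There are fewer than $2^k$ calls to functions $f_i$ with $i\ge1$. Each contributes one square and two $\tau$ terms. All letters and prefix sums are at most $K$, and $u_1K=u_0/16$. Hence
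$$|x|\le 2^k\cdot4u_1K=m/4,\qquad |y|\le2^k(1+4k)(u_1K)^2\le m^2,$$
which is property 2.

*The minimizers.* Fix digits $c_1,\dots,c_k\in\{0,\dots,w-1\}$, and set
$$\lambda=\sum_{j=1}^k u_jc_j,\qquad e_i=-\sum_{j>i}u_jc_j .$$
Then $e_0=-\lambda$, $e_i=e_{i-1}+u_ic_i$, and $|e_i|\le u_i/4$. Let $z_0^*$ be empty and $z_i^*=z_{i-1}^*\,c_i\,z_{i-1}^*$. Define $\varphi_0=\psi_0=0$ and
$$\varphi_i=2\varphi_{i-1}+u_i^2c_i^2+2u_i\bigl(\|z^*_{i-1}\|+c_i\bigr)e_{i-1},\qquad \psi_i=\psi_{i-1}+u_i\|z_{i-1}^*\|c_i .$$
For a word $z$ of order $i$ and an integer $0\le b\le K-(2^i-1)w$, put
$$\delta=f_i(b,z)-\varphi_i,\qquad \eta=\tau_i(b,z)-be_i-\psi_i .$$
We prove by induction on $i$ that
$$\delta=\eta=0\ \text{ if } z=z_i^*,\qquad\quad \delta\ge u_i^2/2\ \text{ and }\ |\eta|\le 2K\delta/u_i\ \text{ otherwise.}\tag{1}$$

The case $i=0$ is immediate. For $i\ge1$, both $b$ and $b'+r$ lie in the range allowed at order $i-1$. Let $(\delta_1,\eta_1)$ and $(\delta_2,\eta_2)$ be the quantities for $(b,z_1)$ and $(b'+r,z_2)$. Write $u=u_i$, $\rho=r-c_i$ and $\kappa=\|z_1\|-\|z_{i-1}^*\|$. Substituting into the definitions gives
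$$
\begin{aligned}
\delta&=\delta_1+\delta_2+(u^2\rho^2+2u\rho e_i)+2u\kappa e_{i-1}+2u(\eta_2-\eta_1),\\
\eta&=\eta_1+ub'\rho+u\kappa c_i .
\end{aligned}
$$
If $z=z_i^*$, every term vanishes. In general we have three estimates.

- Since $\rho$ is an integer and $|e_i|\le u/4$, we have $u^2\rho^2+2u\rho e_i\ge u^2|\rho|/2$.
- Since $u_{i-1}=16Ku$, induction gives $|\eta_j|\le\delta_j/(8u)$ for $j=1,2$.
- If $\kappa\ne0$, then $z_1\ne z_{i-1}^*$, so $\delta_1\ge128K^2u^2$. As $|\kappa|\le K$, we always have $|\kappa|\le\delta_1/(128Ku^2)$. With $|e_{i-1}|\le4Ku$, this gives $|2u\kappa e_{i-1}|\le\delta_1/16$.

Therefore
$$\delta\ge\tfrac12\bigl(\delta_1+\delta_2+u^2|\rho|\bigr),\qquad |\eta|\le\frac{\delta_1}{8u}+uK|\rho|+\frac{\delta_1}{128u}\le\frac{2K\delta}{u}.$$
If $z\ne z_i^*$, one of $\delta_1$, $\delta_2$ and $u^2|\rho|$ is at least $u^2$. This proves (1).

By (1), the word $z_k^*$ is the unique minimizer of $f_k(0,\cdot)$. Let $V$ consist of the path sums of these words over all $w^k$ digit strings. Any two of the words are different, and each is strictly better than the other at its own $\lambda$. That is impossible if their path sums have the same first coordinate. ∎

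### 4.3 From Lines to Threads

A *primorial* is a product of an initial segment of the primes. Let $X_0$, $X$ and $Y$ be the least primorials that are at least $m$, $m^2$ and $3m^3$, respectively. Then $X_0$ divides $X$. By Chebyshev's estimate, all primes involved are $O(\log m)$, so each of the three numbers exceeds its threshold by a factor $O(\log m)$. Each has $O(\log m/\log\log m)$ prime factors.

Let $\Gamma=\mathbb Z_X\times\mathbb Z_Y$, so that $m^5\le|\Gamma|\le m^{5+o(1)}$. A *line* is a pair $(p,v)\in\Gamma\times V$.

A *tester* consists of a finite set $Q$ of states, containing $0$, and a relation $\Delta_{t,p}\subseteq Q\times Q$ for each round $0\le t<m$ and each point $p\in\Gamma$. It *accepts* the line $(p,v)$ if there are states $q_0,\dots,q_m$ with
$$q_0=q_m=0,\qquad (q_t,q_{t+1})\in\Delta_{t,\,p+tv}\quad(0\le t<m).$$

One race check runs a tester on all lines at once.

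**Lemma 3.** *From a tester one can construct a plain structured-CTA that is race-free if and only if every line is accepted. It has $T=O(w^2|Q|^2|\Gamma|)$, $R=O(m)$ and $N=O(Tm)$, and the construction takes time $\tilde O(Tm)$.*

*Proof.* We build a graph, determine its paths, and turn it into a program.

*A balanced graph.* Let $h$ be the number of edges of $H$. Choose a source-to-sink path through each edge, and let $\bar H$ be the union of these $h$ paths, with multiplicity. It has the same path sums as $H$. Its source has out-degree $h$, its sink has in-degree $h$, and its other vertices have equal in-degree and out-degree.

The multigraph $D$ has *hubs* $[t,q,p]$ for $0\le t\le m$, $q\in Q$ and $p\in\Gamma$. For $t<m$, it also has a vertex $[t,q,p,\alpha]$ for each vertex $\alpha$ of $H$. We identify $[t,q,p,\mathrm{sink}]$ with the hub $[t+1,q,p]$. Each edge $\alpha\to\beta$ of $\bar H$ with label $a$ yields, for all $t,q,p$, a bundle of $2|Q|$ parallel edges
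$$[t,q,p,\alpha]\to[t,q,p+a,\beta]$$
with label $a$.

Let $\iota=(0,1)$. For all $t<m$, $p\in\Gamma$ and $q,q'\in Q$, add $h$ copies of each of two *switch* edges:
$$
\begin{array}{lll}
\text{if }(q,q')\in\Delta_{t,p}: & [t,q,p]\to[t,q',p,\mathrm{source}], & [t,q,p-\iota]\to[t,q',p+\iota,\mathrm{source}];\\
\text{otherwise}: & [t,q,p]\to[t,q',p+\iota,\mathrm{source}], & [t,q,p-\iota]\to[t,q',p,\mathrm{source}].
\end{array}
$$
Label each by its displacement, which is $0$, $\iota$ or $2\iota$. The switch edges with label $0$ are exactly the permitted transitions.

The two cases have the same tails and the same heads, so degrees do not depend on the tester. Every hub with $t<m$ sends $2h|Q|$ switch edges, and every copy of the source receives $2h|Q|$. Hence in-degree equals out-degree everywhere except at the hubs with $t=0$ or $t=m$. Matching incoming with outgoing edges arbitrarily partitions the edges into $T=2h|Q|^2|\Gamma|$ paths, each with $m2^k$ edges.

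*Its paths.* We claim that
$$[0,0,p]\text{ reaches }[m,0,p+mv]\text{ in }D\iff(p,v)\text{ is accepted.}\tag{2}$$
If the line is accepted, use in each round a switch edge of label $0$ followed by a path of $\bar H$ with sum $v$.

Conversely, the labels on any path between these hubs add up to $\sum_{t<m}(v_t+\theta_t\iota)$, where each $v_t$ is a path sum of $H$ and $\theta_t\in\{0,1,2\}$. This total equals $mv$ in $\Gamma$. As integer vectors, the two differ by at most $m^2/2<X$ in the first coordinate and at most $2m^3+2m<Y$ in the second. So they are equal in $\mathbb Z^2$.

Apply the functional $y-\lambda x$ that $v$ uniquely minimizes. It takes the value 1 on $\iota$, so equality forces $v_t=v$ and $\theta_t=0$ for all $t$. Thus the path visits hubs at the points $p+tv$ and uses only permitted transitions. This proves (2).

*The program.* Make one thread for each of the $T$ paths in the partition. Every vertex of $D$ lies on some number $\ell\ge2$ of these threads, say $i_1,\dots,i_\ell$. Give the vertex the list of barriers
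$$\{i_1,i_2\},\ \{i_2,i_3\},\ \dots,\ \{i_{\ell-1},i_\ell\},$$
followed by the same list reversed. A thread goes through its vertices in order and executes the barriers that contain it, at most four per vertex.

Give each line $(p,v)$ its own address. One thread through $[0,0,p]$ writes it before all of that thread's barriers. One thread through $[m,0,p+mv]$ reads it after all of that thread's barriers. A thread performs at most $2|V|\le2m$ accesses, so $R=O(m)$.

One complete run performs the writes, then the barrier lists in a topological order of $D$, and then the reads. By Lemma 1, every maximal run is complete. So the program is plain.

Assign each barrier event to its vertex of $D$, and each access to the hub used to place it. Every edge of $G$ stays at one vertex or follows an edge of $D$. Paths of $G$ therefore project to paths of $D$.

In the other direction, the barriers at a vertex form a chain in $G$, and each thread of the vertex takes part in both halves of the list. Call the last barrier of the first half the *middle* event. If $D$ has an edge from one vertex to another, the thread on that edge connects their middle events in $G$. A write precedes the middle event of its hub, and a read follows it.

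Hence the write for $(p,v)$ reaches the read exactly when $[0,0,p]$ reaches $[m,0,p+mv]$. The read never reaches the write. Lemma 1 and (2) complete the proof. ∎

We record the size of these programs. Since $\Phi_\varepsilon$ decreases with $\varepsilon$, we may assume $\varepsilon\le1/10$. Take $k=\lceil8/\varepsilon\rceil$. For large $w$,
$$T\le m^{5+3/k}|Q|^2,\qquad N\le m^{6+3/k}|Q|^2 .$$
The exponents of $m$ in the three terms of $\Phi_\varepsilon$ are then at most $7-6\varepsilon+4/k$, $\;7-5\varepsilon+4/k$ and $7-\varepsilon+3/k$. Therefore
$$\Phi_\varepsilon=O\bigl(m^{7-\varepsilon/2}|Q|^3\bigr),\tag{3}$$
and the construction time satisfies the same bound.

## 5 Guarantees

### 5.1 Long Ordering Proofs

The tester that accepts everything already gives a program that is hard to prove race-free.

**Theorem 1 (Proof Length).** *For every $\varepsilon>0$, there are arbitrarily large race-free plain structured-CTAs all of whose ordering proofs have length at least $\Phi_\varepsilon$.*

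*Proof.* Apply Lemma 3 with $Q=\{0\}$ and $\Delta_{t,p}=\{(0,0)\}$. Take an ordering proof and fix a justification for each entry. Each entry then expands into a binary tree whose leaves form a path in $G$. This path projects to a path in $D$. Call the entry *long* if the projection contains at least two hubs. Leaves are not long, because hubs are at least two edges apart.

Consider the tree of the critical pair of a line $(p,v)$. By the proof of (2), its path visits the $m+1$ hubs $[t,0,p+tv]$. The maximal subtrees whose roots are not long cover this path, and each covers at most one hub. So there are at least $m+1$ such subtrees, with at least $m$ long nodes above them. These nodes are distinct entries, since they represent distinct subpaths of a path in an acyclic graph.

Each of these long entries contains two consecutive hubs of the line. The hubs determine $v$, and then $p$. Hence no long entry serves two lines, and the proof has at least
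$$m\,|\Gamma|\,|V|=\Omega(m^7)$$
entries. By (3), this exceeds $\Phi_\varepsilon$ for large $w$. ∎

The theorem remains true if every ordered pair of events of one thread may be listed without justification. To see this, split each thread at its middle event, derive the pairs between that event and the others, and recurse on both halves. After these $O(N\log N)$ entries, any pair within a thread takes at most one composition.

In this form the bound covers vector clocks, since raising a clock entry composes an earlier fact with a pair from one thread. It therefore holds even for implementations that touch only the entries that change.

### 5.2 Arbitrary Algorithms

A checker need not work by composing orderings. The next theorem places no restriction on its method.

**Theorem 2 (Conditional Hardness).** *Suppose that, for some $\varepsilon>0$, race freedom of plain structured-CTAs can be decided in time $O(\Phi_\varepsilon)$. Then there is $\gamma>0$ for which both of the following hold.*

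1. *OV can be solved in time $O(n^{2-\gamma}d^3)$.*
2. *Universality of nondeterministic branching programs can be decided in time $2^{(1-\gamma)\nu}\mathrm{poly}(s)$.*

*The same implication holds for bounded-error randomized algorithms.*

*Proof.* Write $x(\cdot)$ for the first coordinate modulo $X_0$. By Lemma 2, the set $x(V)$ has $w^k$ elements, so its density in $\mathbb Z_{X_0}$ is $\Omega(1/\log m)$. By averaging, some translate of it covers at least that fraction of any given subset. Choosing translates greedily, in time $m^{2+o(1)}$, gives a set $Z$ with
$$|Z|=O(\log^2m),\qquad x(V)+Z=\mathbb Z_{X_0}.\tag{4}$$
In both reductions, unused rounds have the relation $\{(0,0)\}$.

*Orthogonal Vectors.* Choose the least $w\ge 2$ with $m^6\ge n$, and let $J=\lfloor m/(2|Z|)\rfloor$. Split the first list into polylogarithmically many parts of size at most $J|\Gamma|$. Split the second into at most $m^5$ parts of size at most $m$.

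For each pair of parts, index the vectors, with repetitions if necessary, as $a_{j,p}$ for $0\le j<J$ and $p\in\Gamma$, and as $b_x$ for $x\in\mathbb Z_{X_0}$. Let $Q=\{0,1,\dots,d\}$. For each $j$ and each $\zeta\in Z$, reserve two consecutive rounds $t,t+1$, and put
$$\Delta_{t,p}=\{(0,i):a_{j,p}[i]=1\},\qquad \Delta_{t+1,p}=\{(i,0):b_{x(p)+\zeta}[i]=1\}.$$

A line that has direction $v$ and is at point $p$ in round $t$ passes these two rounds exactly when $a_{j,p}$ and $b_{x(p)+x(v)+\zeta}$ have a common 1. Every choice of $p$ and $v$ belongs to some line. By (4), all lines are accepted exactly when the two parts contain no orthogonal pair.

By Lemma 3 and (3), the total time is
$$m^{5+o(1)}\cdot m^{7-\varepsilon/2}d^3=n^{2-\varepsilon/12+o(1)}d^3 .$$
For a randomized checker, repeat each call $O(\log n)$ times and take the majority.

*Branching programs.* We may assume $s\le2^{\nu/10}$, since otherwise exhaustive search takes time $\mathrm{poly}(s)$. Now let $J=\lfloor m/(2s|Z|)\rfloor$.

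By the Chinese remainder theorem, an element of $\mathbb Z_{X_0}$, $\mathbb Z_X$ or $\mathbb Z_Y$ is a tuple of independent residues. From the residue modulo a prime $\pi$, read its $\lfloor\log_2\pi\rfloor$ low bits. Every bit string arises, and less than one bit is lost per prime. Reading also the low $\lfloor\log_2J\rfloor$ bits of an index $j<J$, we obtain a surjection from
$$\Gamma\times\mathbb Z_{X_0}\times\{0,\dots,J-1\}$$
onto bit strings of length $(7-o(1))\log_2m-\log_2s$. We can therefore choose $w$ so that $m=(2^\nu s)^{1/7+o(1)}$, $J\ge1$, and this length is at least $\nu$. Let $\xi$ be the resulting surjection onto $\{0,1\}^\nu$.

For each $j<J$ and $\zeta\in Z$, reserve $2s$ consecutive rounds. On the line $(p,v)$, these rounds simulate the branching program on the input $\xi(p,\,x(v)+\zeta,\,j)$. The tester's state holds a node of the branching program and at most one residue, so $|Q|=O(s\log m)$.

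One step of the branching program takes two rounds $t,t+1$. If the current variable is a bit of $j$, its value is built into the relations. Otherwise it is associated with one coordinate and one prime $\pi$, and the tester proceeds as follows.

- In round $t$, it stores that coordinate of the current point $p+tv$, modulo $\pi$.
- In round $t+1$, it sees $p+(t+1)v$. Subtraction gives that coordinate of $v$ modulo $\pi$, and then that coordinate of $p$.

The tester now knows the variable, and it follows any edge consistent with its value. The accepting sink idles. State $0$ stands for the start node when the reserved rounds begin. Their last round permits only transitions that end at the accepting sink, which it renames $0$.

By (4), every input is simulated on some line. So all lines are accepted exactly when the branching program is universal. By Lemma 3 and (3), the time is
$$(2^\nu s)^{1-\varepsilon/14+o(1)}s^3 .$$
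Thus $\gamma=\varepsilon/15$ works for both parts. ∎

The theorem transfers to two neighbouring problems.

**Corollary 1.** *Both conclusions of Theorem 2 also follow from an $O(\Phi_\varepsilon)$-time algorithm for either of these problems:*

1. *deciding whether a trace with locks, $N$ events and $T$ threads of length at most $R$ has any happens-before race;*
2. *deciding whether a deadlock-free structured-CTA without arithmetic has the same outputs as a race-free reference, for all schedules and all initial memories.*

*Proof.* For the first problem, take a complete run of a plain program. Replace each barrier $\{i,j\}$ by three empty critical sections on a fresh lock, executed by $i$, $j$ and $i$. This preserves the happens-before order on accesses.

For the second, take a program from Lemma 3. Let every write store 1, and let every read copy its result to a private output address. The reference has the same threads store 1 to those outputs directly. If there is no race, the outputs always agree. If there is a race, Lemma 1 gives a complete run in which some read precedes its write. That output then equals the initial content of the address, which may differ from 1.

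Both transformations increase $N$, $T$ and $R$ by at most constant factors. ∎

### 5.3 Short Ordering Proofs

Let $\mathrm{RP}(n)$ be the least number with the following property. For every directed graph on at most $n$ vertices and every set of at most $n$ reachable pairs, some subgraph with at most $\mathrm{RP}(n)$ edges keeps all those pairs reachable. Such a subgraph is a *reachability preserver*.

Bodwin, Hoppenworth and Trabelsi [6, Corollary 3] show that $O(n^{3/4}p^{1/2}+n^{5/8}p^{11/16}+n)$ edges suffice for $p$ pairs. Hence $\mathrm{RP}(n)=O(n^{21/16})$. The best lower bound we know is $\Omega(n^{7/6})$ [7, 8].

**Theorem 3 (Short Proofs).** *Every race-free structured-CTA has an ordering proof of length*
$$O\bigl(\mathrm{RP}(2N)\log^2N\bigr)=\tilde O\bigl(N^{21/16}\bigr).$$
*Consequently, race freedom and its complement both have nondeterministic algorithms with running time $\tilde O(N^{21/16})$.*

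*Proof.* Let $n=2N$ and $\ell=\lceil2\log_2n\rceil+2$. We describe a recursive procedure with two inputs. The first is an acyclic graph on a set $W$ of events, whose edges are already listed. The second is a set $P$ of at most $n$ reachable pairs of distinct vertices. The procedure extends the list until it contains $P$. We start by listing the edges of $G$ and taking $P$ to be the critical pairs.

If $P$ is empty, there is nothing to do. Otherwise, fix a path for each pair, and put each vertex of $W$ into $W'$ independently with probability $1/2$. The paths contain at most $n^2$ stretches of $\ell$ consecutive vertices, so the probability that some stretch avoids $W'$ is at most $1/4$. With probability at least $1/2$, we have $|W'|\le|W|/2$. Fix a set $W'$ of at most that size that meets every stretch.

Cut the paths at their vertices in $W'$. Every piece has at most $\ell$ edges. Form a graph on $W'$ with one edge for each piece that has both ends in $W'$. For each path with at least two vertices in $W'$, put the pair of its first and last such vertices into $P'$. These pairs are reachable in the new graph.

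Keep only a preserver for $P'$. Derive each of its at most $\mathrm{RP}(n)$ edges with at most $\ell$ entries, and recurse on the preserver and $P'$. Afterwards, each pair of $P$ follows with at most $2\ell$ further entries, using its pair in $P'$ if it has one.

The recursion has $O(\log n)$ levels, and each adds $O((\mathrm{RP}(n)+n)\ell)$ entries. Since $\mathrm{RP}(n)\ge n-1$, the length bound follows.

A nondeterministic algorithm computes $G$ and the critical pairs, guesses the proof, and checks it. To certify a race, it guesses an unordered critical pair and performs one graph search. ∎

The proof uses only that there are $O(N)$ events, edges and critical pairs. It therefore applies to the traces of [2] as well. It also shows what a better exponent in Theorem 1 would require. Programs that need ordering proofs of length $N^{7/6+\delta}$ would give $\mathrm{RP}(n)\ge n^{7/6+\delta-o(1)}$ for infinitely many $n$.

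## 6 Related Work

The closest work is that of Kulkarni, Mathur and Pavlogiannis [2]. They isolate the question of whether any happens-before race exists, and ask for a superlinear lower bound. Their evidence for one is a reduction from model checking $\forall\exists\exists$ formulas, which passes on whatever exponent is assumed for that problem. Corollary 1 gives a superlinear bound from OV, the assumption behind their result on races that involve a read. Theorem 3 lowers their nondeterministic exponent from $3/2$ to $21/16$. Happens-before reasoning for GPU programs appears in Weft [9], TensorRace [10] and SentryWard [11].

Our ordering proofs are, in graph terms, the *certified shortcuts* of Haeupler, Roeyskoe and Zhang [12], who show that such certificates can have superlinear size. The counting in Theorem 1 follows their Lemma 2.4. The new ingredient is the graph. They make graphs sparse with the alternation product [13, 14]. By our calculation, the same counting gives exponent at most $19/17$ for the graphs of their Lemma 2.7, when both edges and pairs count toward the input. Lemma 2 lets us approach $7/6$, the exponent of the dense construction.

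Forcing straight paths by convexity is due to Hesse [13] and to Coppersmith and Elkin [8], and was refined by Huang and Pettie [15]. The recursion in Lemma 2, including its running sum, is adapted from the parametric shortest path constructions of Carstensen [16], Mulmuley and Shah [17], and Gajjar and Radhakrishnan [18]. The coefficient bound in [18] is $w^{O(k^2)}$ for $w^k$ optimal paths. We need coordinates of size $O(w^k)$ and $O(w^{2k})$, because they determine the size of the program. The term $-\lambda b$ in $\tau_0$ achieves this: a wrong running sum is multiplied only by the small remainder $e_i$.

Testing orthogonality through one vertex per coordinate is a standard device, used for example by Roditty and Vassilevska Williams [19]. Sampling vertices to shorten paths goes back to Ullman and Yannakakis [20]. Theorem 3 alternates such sampling with reachability preservers.

## 7 Conclusion and Future Work

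Exact race checking with subset barriers requires following chains of synchronization. For programs with many threads, doing so by transitivity can take $N^{7/6-\varepsilon}$ steps. Any method that is polynomially faster than $N^{7/6}$ would improve on exhaustive search for both OV and branching programs. These costs arise even when the program has no arithmetic and only two-thread barriers.

Two gaps remain. The exponent of worst-case proof length lies between $7/6$ and $21/16$, and any better upper bound for reachability preservers narrows this range. For algorithms, our conditional bound of $NT^{1/5-\varepsilon}$ is still far from the $O(NT)$ time of vector clocks.
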